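\documentclass[amsmath,amssymb,aps,pre,onecolumn,notitlepage]{revtex4-2}

\allowdisplaybreaks
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Discontinuous Onset of Condensation on the Entropy Level Sets of the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A $K$-dimensional probability vector, drawn uniformly among those of Shannon entropy $H_0$, was recently predicted to acquire a single large component through a second-order transition near $H_0=\log K+\gamma-1$. Here we prove that this condensation occurs, and we resolve its onset. For $K\to\infty$, we obtain the volume of every level set with $0<H_0<\log K$ up to a factor that tends to one uniformly, together with the fluctuations of the condensate and of the fluid. The onset is discontinuous: the largest component jumps from about $(\log K)/K$ to about $2(\pi^2/3-3)/\log^3K$, and the two phases coexist, with logistic probabilities, in a window of entropies of width $(\log^2K)/K$. This jump is invisible on the macroscopic scale. However, if the constraint is replaced by a prior proportional to $\ee^{-\lambda KH}$, the entropy itself jumps, by an amount that converges to exactly two nats. Entropies at a fixed distance inside this gap have vanishing probability, whatever the choice of $\lambda$.
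\end{abstract}

\maketitle

\section{Introduction}

We study the simplex $\Delta_{K-1}$ of probability vectors $\bm\pi=(\pi_1,\dots,\pi_K)$ when the dimension $K$ is large. Under the uniform measure, the entropy $H(\bm\pi)=-\sum_i\pi_i\log\pi_i$ concentrates around
\begin{equation}
H^\triangle=L+\gamma-1,\qquad L=\log K,
\end{equation}
where $\gamma$ is Euler's constant \cite{Slud}. Arenaza, Risau-Gusman, Samengo and Hern\'andez \cite{Arenaza} examined the vectors whose entropy is instead fixed at an arbitrary value $H_0$. Using saddle-point approximations and simulations, they found that below
\begin{equation}\label{eq:Hc}
H_c=H^\triangle-\frac{\sigma^2}{L},\qquad \sigma^2=\frac{\pi^2}{3}-3,
\end{equation}
the largest component $\alpha$ separates from the others and forms a \emph{condensate}. The remaining \emph{fluid} components, once renormalised, keep an entropy close to $H_c$. In their description $\alpha$ grows continuously from zero, so they classified the transition as second order.

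Condensation under two constraints is well known when the second constraint grows like a power \cite{SEM}. It was proved by Chatterjee for the intersection of a simplex with a sphere \cite{Chatterjee}, and by Nam for thin shells defined by more general observables \cite{Nam}. Nam requires each observable to dominate a power, larger than one, of the preceding one, which excludes the pair $x$, $x\log x$. A sudden onset of the condensate is known for sums with stretched exponential tails under a single constraint \cite{Nagaev,AGL,EJU}. In particular, Armend\'ariz, Grosskinsky and Loulakis proved coexistence of the two phases, and the passage from Gumbel to Gaussian fluctuations \cite{AGL}. A similar first-order mechanism was derived for the simplex and the sphere by Gradenigo \emph{et al.} \cite{Gradenigo}. These works do not cover the Shannon entropy. It is a borderline case, in which the condensate can absorb almost all the probability, and the relevant scales are powers of $\log K$.

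The question we address is how the condensate appears on the level sets of the entropy. We first compute the volume of all the level sets with $0<H_0<\log K$, with a relative error that vanishes uniformly as $K\to\infty$ (Theorem~\ref{th:volume}). This formula proves the condensation predicted in Ref.~\cite{Arenaza}, and shows that it begins with a jump. At a threshold lying about $3\sigma^2(\log L)/L^2$ below Eq.~\eqref{eq:Hc}, the largest component is multiplied by a factor of order $K/L^4$, and we find the probability of each phase throughout the transition (Theorem~\ref{th:threshold}). We then describe the components in both phases (Theorem~\ref{th:phases}). Finally, we show that the canonical ensemble has a first-order transition that survives the limit $K\to\infty$, with a latent entropy of two nats (Theorem~\ref{th:prior}).

Two ingredients come from Ref.~\cite{Arenaza}: the form of the single-site density, and the separation of the largest component from a renormalised fluid. Tilting a truncated density is a standard device for subexponential sums \cite{Nagaev,AGL}, and a bivariate local limit theorem was used for a similar purpose in Ref.~\cite{Chatterjee}. The proofs are given in the appendices.

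\section{The microcanonical ensemble and its two branches}

As in Ref.~\cite{Arenaza}, uniform sampling of a level set refers to the probability measure $P_{H_0}$ obtained by normalising the integrand of
\begin{equation}\label{eq:p}
p(H_0)=(K-1)!\int_{(0,1)^K}\dd\bm\pi\ \delta\Big(\sum_i\pi_i-1\Big)\,\delta\big(H(\bm\pi)-H_0\big),\qquad 0<H_0<L.
\end{equation}
The factor $(K-1)!$ turns the volume of the level set into the probability density of $H$ on the whole simplex. We call the contribution of an event to Eq.~\eqref{eq:p} its \emph{weight}.

We write $h$ for the binary entropy function, and set
\begin{equation}
n=K-1,\qquad B=L^4,\qquad T=4/L,\qquad D=L-H_0 .
\end{equation}
The two largest components are $\alpha\ge\beta$. The vector $\tilde{\bm\pi}\in\Delta_{n-1}$ is obtained by deleting $\alpha$ and dividing the rest by $1-\alpha$. We say that $\bm\pi$ is \emph{fluid} if $K\alpha\le B$, and \emph{condensed} otherwise.

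All statements concern sufficiently large $K$, and limits are taken as $K\to\infty$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Error terms are uniform over the stated ranges of the parameters.

\subsection{The single-site density of the fluid}

For a probability vector with $m$ components, put $x_i=m\pi_i$ and $\psi(x)=x\log x-x+1$. Then $\log m-H=m^{-1}\sum_i\psi(x_i)$. For $t\le T$, consider the density
\begin{equation}\label{eq:ft}
f_t(x)=\exp\big[-1-\Lambda(t)-b(t)(x-1)+t\psi(x)\big],\qquad 0<x\le B,
\end{equation}
where $\Lambda$ and $b$ are fixed by normalisation and by $\langle x\rangle_t=1$. The cutoff $B$ is what allows $t$ to be positive. We define
\begin{equation}
\mu(t)=\langle\psi\rangle_t,\qquad U(t)=\mathrm{Var}_t(x),\qquad V(t)=\mathrm{Var}_t(\psi)-\frac{\mathrm{Cov}_t(x,\psi)^2}{U(t)} .
\end{equation}

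For $m\in\{n,K\}$, let $q_m(d)$ be the weight of the event $\max_ix_i\le B$ on the level set $\log m-H=d$ of $\Delta_{m-1}$. It vanishes unless $0\le d\le\log B$. We say that random numbers $x_1,\dots,x_m$ form a \emph{fluid of parameter $t$} if they have the following two properties. First, their empirical distribution function differs from that of $f_t$, in the supremum norm, by $O(K^{-1/2})$ in probability. Second, whenever $|t|\le T$,
\begin{equation}\label{eq:gumbel}
\mathrm{Prob}\Big[\max_ix_i\le L+tL(\log L+\gamma-2)+w\Big]\to\exp(-\ee^{-w})\qquad\text{for every fixed } w .
\end{equation}

\begin{lemma}\label{lem:fluid}
(a) For $t\le T$ we have $\Lambda'=\mu$, $\mu'=V\asymp(1+|t|)^{-2}$ and $U\asymp(1+|t|)^{-1}$, and $\mu(-\infty)=0$. For $|t|\le T$, the derivatives $U'$ and $V'$ are bounded, $U=1+O(1/L)$, $V=\sigma^2+O(1/L)$, and
\begin{equation}\label{eq:mu}
\mu(t)=1-\gamma+\sigma^2t+\tfrac12\kappa t^2+O(L^{-3}),\qquad \kappa=10+\tfrac12\pi^2-12\zeta(3).
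\end{equation}
(b) For all $t\le T$ and all $d$,
\begin{equation}\label{eq:q}
q_m(d)\le C\sqrt{\frac{m}{2\pi U(t)V(t)}}\ \ee^{m[\Lambda(t)-td]}.
\end{equation}
If $d=\mu(t)$, equality holds with $C$ replaced by $1+o(1)$.

(c) On the level set $d=\mu(t)$, $t\le T$, conditioned on $\max_ix_i\le B$, the $x_i$ form a fluid of parameter $t$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:fluid}.

\subsection{Absence of a second condensate}

Reference~\cite{Arenaza} argues that merging two condensates releases probability to the fluid, and thereby gains volume. In Appendix~\ref{app:second} we turn this idea into an inequality that involves only about $\log K$ components at a time. No knowledge of $p(H_0)$ is needed, so the bound holds on all level sets at once.

\begin{lemma}\label{lem:second}
For all $0<H_0<L$, we have $P_{H_0}\big[\,n\beta>B(1-\alpha)\,\big]\le K^{-(\log L)/2}$.
\end{lemma}

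\subsection{Separating out the condensate}

On the whole simplex, a given component $\alpha$ has density $n(1-\alpha)^{n-1}$. The renormalised remainder $\tilde{\bm\pi}$ is uniform and independent of it, and $H(\bm\pi)=h(\alpha)+(1-\alpha)H(\tilde{\bm\pi})$. If $K\alpha>B$ and all $n\tilde\pi_i\le B$, then $\alpha$ is automatically the largest component. With the variable $v=-\log(1-\alpha)$, Lemma~\ref{lem:second} therefore gives
\begin{equation}\label{eq:split}
[1+o(1)]\,p(H_0)=q_K(D)+Kn\int_{\alpha>B/K}\dd v\ \ee^{-(n-1)v}\,q_n\big(d(v)\big),\qquad d(v)=\log n-\frac{H_0-h(\alpha)}{1-\alpha}.
\end{equation}
The first term is the weight of the fluid vectors. The second is the weight of the condensed vectors with $n\beta\le B(1-\alpha)$.

The relevant saddle points of the integral are conveniently labelled by the parameter of their fluid. For $0<t\le3/L$, define $\hat\alpha(t)$, $\hat H(t)$ and $y(t)$ by
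\begin{equation}\label{eq:branch}
\frac{n\hat\alpha}{1-\hat\alpha}=\ee^{1/t+\mu(t)},\qquad
\hat H=h(\hat\alpha)+(1-\hat\alpha)[\log n-\mu(t)],\qquad
y=\frac{\hat\alpha}{\sigma^2t^3}.
\end{equation}
Appendix~\ref{app:branch} shows that $y$ decreases with $t$ from $+\infty$ to $o(1)$, and that $\hat H$ increases strictly from $0$ as long as $y\ge3/2$. Let $H_-<H_+$ be the values of $\hat H$ at $y=3$ and $y=3/2$. Both equal $H_c+O(L^{-2}\log L)$, and they only serve to bracket the transition.

\section{The volume of a level set}

For $H_-\le H_0<L$, let $t_f$ be the solution of $\mu(t_f)=D$, and put
\begin{equation}\label{eq:pf}
p_f(H_0)=\sqrt{\frac{K}{2\pi U(t_f)V(t_f)}}\ \ee^{K[\Lambda(t_f)-t_fD]} .
\end{equation}
For $0<H_0\le H_+$, let $t$ be the solution of $\hat H(t)=H_0$ with $y\ge3/2$, and put
\begin{equation}\label{eq:pc}
p_c(H_0)=\frac{K^2\,t\,(1-\hat\alpha)^{K-2}}{\sqrt{1-1/y}}\ \ee^{n[\Lambda(t)-t\mu(t)]} .
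\end{equation}
Each function is set to zero outside its range.

\begin{theorem}\label{th:volume}
Uniformly for $0<H_0<\log K$,
\begin{equation}
p(H_0)=[1+o(1)]\,(p_f+p_c),\qquad P_{H_0}[\text{condensed}]=\frac{p_c}{p_f+p_c}+o(1).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:integral}. The entropy $H_0$ may depend on $K$ in any way. In particular, it may lie inside the transition, or approach either end of its range arbitrarily fast.

\section{The nature of the transition}

\subsection{Locating the critical entropy}

Near the threshold, $\log(p_c/p_f)$ is close to $K\sigma^2t^4(y^2/2-y)$, with $t\approx1/L$. A condensate therefore becomes favourable only when it reaches the size $y=2$. Appendix~\ref{app:threshold} makes this precise.

\begin{theorem}\label{th:threshold}
The equation $p_f=p_c$ has a unique solution $H_*$ in $[H_-,H_+]$, and
\begin{equation}\label{eq:Hstar}
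H_*=L+\gamma-1-\frac{\sigma^2}{L}-\frac{3\sigma^2\log L+c_*}{L^2}+O\Big(\frac{\log^2L}{L^3}\Big),
\end{equation}
where $c_*=\sigma^2[3-\gamma-\log(2\sigma^2)]+\kappa/2\approx1.115$. Writing $H_0=H_*+xL^2/K$, we have, uniformly for $0<H_0<L$,
\begin{equation}\label{eq:logistic}
P_{H_0}[\text{condensed}]=\frac{1}{1+\ee^{2x}}+o(1).
\end{equation}
Suppose that $x$ stays bounded. Conditioned on the fluid phase, $K\alpha-L-\log L-\gamma+2$ converges in law to a standard Gumbel variable. Conditioned on the condensed phase, $L^3\alpha\to2\sigma^2$ in probability.
\end{theorem}

The first terms of Eq.~\eqref{eq:Hstar} confirm Eq.~\eqref{eq:Hc} to the order at which it was derived. The next term shows that the level set $H_0=H_c$ is still fluid with probability tending to one. Condensation then sets in over a window far narrower than $H_c-H_*$, and inside this window intermediate sizes of $\alpha$ have vanishing probability. Since $2\sigma^2/L^3\to0$, the jump is compatible with the continuous macroscopic law $\alpha\approx1-H_0/L$ of Ref.~\cite{Arenaza}.

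\subsection{The size of the condensate and the ranking of the fluid}

The evaluation of Eq.~\eqref{eq:split} in Appendix~\ref{app:integral} also describes the sampled vectors.

\begin{theorem}\label{th:phases}
Let $H_0\in(0,\log K)$ depend on $K$, and condition $P_{H_0}$ on a phase whose probability stays bounded away from zero.

(a) In the fluid phase, the numbers $K\pi_i$ form a fluid of parameter $t_f$.

(b) In the condensed phase, let $t$, $\hat\alpha$ and $y$ be as in Eq.~\eqref{eq:pc}. The numbers $n\tilde\pi_i$ form a fluid of parameter $t$, and
\begin{equation}\label{eq:clt}
\frac{\sqrt{K(1-1/y)}}{\sigma}\left(\frac{\alpha-\hat\alpha}{t(1-\hat\alpha)},\ H(\tilde{\bm\pi})-\log n+\mu(t)\right)
\end{equation}
converges in law to $(N,N)$, where $N$ is a standard Gaussian variable.
\end{theorem}

For $1\le H_0\le H_+$, Appendix~\ref{app:branch} gives $1/t=L+O(\log L)$. The entropy of the fluid then concentrates at $H_c+O(L^{-2}\log L)$, in agreement with Ref.~\cite{Arenaza}. The variance $\sigma^2/K$ obtained there is that of the Gaussian approximation \eqref{eq:clt} when $y\to\infty$. At the threshold, where $y\to2$, the Gaussian has twice that variance.

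In the same range $f_t$ is close to $\ee^{-x}$, so the fluid component of rank $j$ is close to $K^{-1}\log(K/j)$ when $j/K$ is fixed. At the top of the ranking, Eq.~\eqref{eq:gumbel} reveals a diverging correction: $n\beta/(1-\alpha)$ is centred at $\log K+\log\log K+\gamma-2$, and not at $\log K$ as on the unconstrained simplex.

\subsection{The latent entropy of the canonical ensemble}

The constraint may also be imposed softly, through the probability measure $Q_\lambda$ with density proportional to $\ee^{-\lambda KH(\bm\pi)}$ on the simplex. This family is known as the entropic prior (see, for instance, Ref.~\cite{Hartle}), and it is the one sampled in the simulations of Ref.~\cite{Arenaza}. Put $z=H^\triangle-H(\bm\pi)$. The probability $Q_\lambda[z\ge1]$ increases continuously and strictly from $0$ to $1$ as $\lambda$ runs over the real line. We define $\lambda_*$ as the point where it equals $1/2$.

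\begin{theorem}\label{th:prior}
(a) The critical value satisfies
\begin{equation}
\frac1{\lambda_*}=\log\frac{2K}{\log K}+\gamma-3+o(1).
\end{equation}
(b) For fixed $x$ and $\lambda=\lambda_*+x/K$, the pair $(z,\alpha\log K)$ converges in law. The limit is $(2,2)$ with probability $1/(1+\ee^{-2x})$, and $(0,0)$ otherwise.

(c) For each $0<\epsilon<1$ there is $c_\epsilon>0$ such that, for large $K$,
\begin{equation}
\sup_{\lambda\in\mathbb R}\ Q_\lambda\big[H^\triangle-2+\epsilon\le H(\bm\pi)\le H^\triangle-\epsilon\big]\le\ee^{-c_\epsilon K/\log^2K}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:prior}. As usual when ensembles are inequivalent \cite{Ellis}, the cause is that $\log p$ is not concave. Up to an affine function of $z$, the quantity $-(L^2/K)\log p$ approaches $z^2/2-z\log z$ for $z>0$. The first term is the cost of depleting the fluid, and the second expresses that a larger condensate lowers the entropy more efficiently. The tangent to this curve through the origin touches it at $z=2$.

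\section{Conclusions}

Every level set of the entropy is asymptotically described by a fluid branch, by a branch with a single condensate, or by both. The branches exchange dominance when the condensate already has size $2\sigma^2/\log^3K$, and they coexist in a window of width $(\log^2K)/K$. Under the entropic prior the condensate is born much larger, with size $2/\log K$, and an interval of two nats of entropy is skipped. In high dimension, equilibrium sampling of that prior is therefore unable to explore the level sets inside this interval.

These results are asymptotic, and the convergence is slow. The parameter that separates the two microcanonical phases is $K/\log^4K$, which is still smaller than one at $K=500$. There is thus no conflict with the smooth curves observed at that dimension in Ref.~\cite{Arenaza}.

\appendix

\section{A uniform local limit theorem for the fluid}\label{app:fluid}

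We begin with a remark on Eq.~\eqref{eq:p}. Its integrand is a constant multiple of the area of the level set divided by $|\nabla H|$, the gradient being taken along the simplex. The total is finite, because the level set lies on the boundary of a bounded convex set, and $|\nabla H|$ is bounded below away from the centre of the simplex. By the coarea formula, the delta function can be integrated out along any coordinate in which the derivative of $H$ is nonzero. Ties $\pi_i=\pi_j$ have zero weight: that hyperplane contains the centre, and it is transversal to the level set because the radial derivative of $H$ is negative. We now prove Lemma~\ref{lem:fluid}.

\subsection{Tails of the single-site density}

At fixed $t$, the mean of the normalised density \eqref{eq:ft} decreases strictly from $B$ to $0$ as $b$ increases. Hence $b(t)$ is well defined and smooth. Integrating $(xf_t)'$ over $(0,B]$ gives
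\begin{equation}\label{eq:b}
b=1+t\mu-Bf_t(B).
\end{equation}
Put $a=1+|t|$, $\xi=\sqrt a\,(x-1)$ and $\eta=a\psi(x)$, so that $0\le\eta\le\xi^2$. We claim that the density $\varrho$ of $\xi$ satisfies
\begin{equation}\label{eq:tail}
\varrho(\xi)\le C\ee^{-c|\xi|}\qquad\text{for all } t\le T .
\end{equation}

Suppose first that $-t_0\le t\le T$, with $t_0$ a small constant. Then $t\psi(x)\le(x+1)/10$ on $(0,B]$. By dominated convergence, the trial values $b=1/2$ and $b=2$ give means close to $2$ and $1/2$. Thus $1/2\le b(t)\le2$, and Eq.~\eqref{eq:tail} follows.

Suppose next that $t<-t_0$. Equation~\eqref{eq:b} gives $b\le1$. The trial value $b=0$ gives a mean larger than $1$, because $\psi(1+s)\le\psi(1-s)$ for $0\le s\le1$. Hence $b>0$. Since $\psi(x)\ge c\min\{(x-1)^2,|x-1|\}$, the function $\ee^{-b(x-1)+t\psi}$ is at most $\exp(1-c\min\{\xi^2,|\xi|\})$. It is at least $\ee^{-2}$ for $0\le\xi\le1$. This proves Eq.~\eqref{eq:tail}. In particular, all moments of $(\xi,\eta)$ are uniformly bounded.

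\subsection{The density of the two sums}

The map $(\xi_1,\xi_2)\mapsto X=(\xi_1+\xi_2,\eta_1+\eta_2)$ is two-to-one off the diagonal, by strict convexity of $\psi$. Its Jacobian is
\[
\mathcal J=\sqrt a\,\Big|\log\frac{x_1}{x_2}\Big|\ge\frac{|\xi_1-\xi_2|}{1+|\xi_1|+|\xi_2|}.
\]
For two independent samples, the density $g$ of $X$ therefore satisfies
\[
\int g^{3/2}=\sqrt2\iint[\varrho(\xi_1)\varrho(\xi_2)]^{3/2}\mathcal J^{-1/2}\,\dd\xi_1\dd\xi_2\le C .
\]
Let $\varphi$ be the characteristic function of $(\xi,\eta)$. The Hausdorff--Young inequality gives $\int|\varphi|^6\le C$.

Fix $\delta>0$ and let $|\theta|\ge\delta$. For some phase $\omega$ we have $|\varphi(\theta)|^2=\langle\cos(\theta\cdot X-\omega)\rangle$. Choose a fixed disc that contains $X$ with probability at least $1/2$. The part of this disc where $\theta\cdot X-\omega$ is within $\epsilon$ of $2\pi\mathbb Z$ has area at most $C_\delta\epsilon$. By H\"older's inequality, it has probability at most $C_\delta\epsilon^{1/3}$. Taking $\epsilon$ small gives $|\varphi(\theta)|\le1-c_\delta$.

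The variance of $\theta\cdot(\xi,\eta)$ is at least $1-|\varphi(\theta)|^2$. The covariance matrix of $(\xi,\eta)$ is thus bounded above and below. Undoing the scaling gives $U\asymp a^{-1}$, $V\asymp a^{-2}$ and $0<\mu\le C/a$.

Let $g_m$ be the density of $\sum_{i\le m}(x_i,\psi(x_i))$ for independent samples of $f_t$. It is bounded and continuous for $m\ge6$. Let $\Sigma$ be the covariance matrix of one term, so that $\det\Sigma=UV$. Then, as $m\to\infty$,
\begin{equation}\label{eq:llt}
2\pi m\sqrt{UV}\ g_m\big((m,m\mu)+\bm w\big)=\exp\Big(-\frac{\bm w^\top\Sigma^{-1}\bm w}{2m}\Big)+o(1),
\end{equation}
uniformly in $\bm w$, $t$ and $K$. To see this, write the Fourier inversion integral for the centred sum of the $(\xi_i,\eta_i)$, divided by $\sqrt m$. By Taylor's formula and the moment bounds, its integrand approaches the Gaussian one uniformly on compact sets. It is also bounded by $\ee^{-c|\theta|^2}$ for $|\theta|\le\delta\sqrt m$, if $\delta$ is small. The remaining region contributes at most $m(1-c_\delta)^{m-6}\int|\varphi|^6=o(1)$.

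On the level set, $\prod_if_t(x_i)=\ee^{-m(1+\Lambda-td)}$. Consequently
\begin{equation}\label{eq:tilt}
q_m(d)=m!\,m^{1-m}\,\ee^m\,\ee^{m(\Lambda-td)}\,g_m(m,md).
\end{equation}
This identity holds at every $d$, and not only almost everywhere. Indeed, integrating out the two deltas along $x_1,x_2$ gives exactly the convolution $g_2*g_{m-2}$, which is continuous. Equation~\eqref{eq:llt} and Stirling's formula now prove part (b).

\subsection{Expansion around the exponential density}

Let $Y=\partial_t\log f_t=\psi-\Lambda'-b'(x-1)$. Differentiating the two conditions that define $\Lambda$ and $b$ gives $\langle Y\rangle=\langle xY\rangle=0$. Thus $\Lambda'=\mu$, $b'=\mathrm{Cov}(x,\psi)/U$ and $\mu'=\langle Y^2\rangle=V$. Since $\partial_tY$ is affine in $x$, we also have $V'=\langle Y^3\rangle$. For $|t|\le T$, the rule $\partial_t\langle\,\cdot\,\rangle=\langle\,\cdot\,Y\rangle$ and the moment bounds show that $U'$, $V'$, $V''$ and $\int|\partial_tf_t|$ are bounded.

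At $t=0$, Eqs.~\eqref{eq:b} and \eqref{eq:tail} show that the moments are those of $\ee^{-x}$, up to $O(1/K)$. For that density, $\langle x^j\log^kx\rangle=\Gamma^{(k)}(j+1)$. This yields $\mu=1-\gamma$, $Y=x\log x-(2-\gamma)x+1$, and
\[
\langle(Y-1)^2\rangle=\frac{\pi^2}{3}-2,\qquad \langle(Y-1)^3\rangle=18-\frac{\pi^2}{2}-12\zeta(3).
\]
Hence $\langle Y^2\rangle=\sigma^2$ and $\langle Y^3\rangle=\kappa$. Taylor's formula completes part (a).

\subsection{Distribution of the components}

Under the law of part (c), any $j\le m-8$ of the $x_i$ have, relative to independent samples of $f_t$, the density
\begin{equation}\label{eq:marginal}
g_{m-j}\Big(m-\sum_{i\le j}x_i,\ m\mu-\sum_{i\le j}\psi(x_i)\Big)\Big/g_m(m,m\mu).
\end{equation}
By Eq.~\eqref{eq:llt}, this is bounded by a constant for $j\le\lceil m/2\rceil$. For $j$ independent samples, the empirical distribution function deviates from the true one by more than $w$ with probability at most $2\ee^{-2jw^2}$ \cite{Massart}. Applying this to each half of the components proves the first property of a fluid.

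Now let $|t|\le T$. Then $\Lambda=O(1/L)$, and Eq.~\eqref{eq:b} gives $b=1+(1-\gamma)t+O(L^{-2})$. For $x=L+O(\log L)$ it follows that
\[
\log f_t(x)=-x+tL(\log L+\gamma-2)+o(1).
\]
Moreover, $(\log f_t)'=-1+o(1)$ on $[1,B]$. The level in Eq.~\eqref{eq:gumbel} is therefore exceeded by a sample of $f_t$ with probability $[1+o(1)]\ee^{-w}/m$. For fixed $j$ the ratio \eqref{eq:marginal} tends to one uniformly, because the subtracted sums are $O(B\log B)=o(\sqrt m)$. The $j$th factorial moment of the number of exceedances thus tends to $\ee^{-jw}$. That number is asymptotically Poisson, which proves Eq.~\eqref{eq:gumbel}.

\section{Bound on the second largest component}\label{app:second}

Here we prove Lemma~\ref{lem:second}. Let $k=\lceil L\rceil$, and let $\mathcal E$ be the event $\pi_1\ge\pi_2\ge k^2(\pi_3+\dots+\pi_{k+2})$, where the components are not ranked. We first show that
\begin{equation}\label{eq:E}
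P_{H_0}[\mathcal E]\le2k^2(2/k)^k .
\end{equation}
Condition on $\pi_{k+3},\dots,\pi_K$, and on the normalised version of $(\pi_3,\dots,\pi_{k+2})$, whose entropy we call $\vartheta\in[0,\log k]$. Divide $\pi_1$, $\pi_2$ and $\pi_3+\dots+\pi_{k+2}$ by their sum, which is now fixed, and call the results $a_1$, $a_2$ and $\rho$. By the grouping rule for the entropy, their conditional law is proportional to
\[
\rho^{k-1}\,\delta(S-s)\,\dd a_2\,\dd\rho,\qquad S=-a_1\log a_1-a_2\log a_2-\rho\log\rho+\rho\vartheta,
\]
for some $s>0$, with $a_1=1-a_2-\rho$. The derivatives are $\partial_{a_2}S=\log(a_1/a_2)$ and $\partial_\rho S=\log(a_1/\rho)+\vartheta$. Define $r\in(0,1/2]$ by $h(r)=\min\{s,\log2\}$. We may assume that the curve $S=s$ meets $\mathcal E$.

On $\mathcal E$ we have $a_2\le1/2$ and $h(a_2)\le s$. Hence $a_2\le r$, $\rho\le r/k^2$ and $a_1\ge1/3$, so $\partial_\rho S\ge\log(4/r)$. For each $a_2$, at most one $\rho<a_1$ lies on the curve. Integrating out $\rho$, we find that the unnormalised mass of $\mathcal E$ is at most
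\begin{equation}\label{eq:bad}
r\,(r/k^2)^{k-1}/\log(4/r).
\end{equation}

Next take $r/(2k)\le\rho\le r/k$. As $a_2$ runs from $0$ to $(1-\rho)/2$, the function $S$ increases from $S_0(\rho)=h(\rho)+\rho\vartheta$ to $S_1(\rho)=S_0(\rho)+(1-\rho)\log2$. For large $k$,
\[
S_0(\rho)\le\rho\log\frac{\ee k}{\rho}\le\frac rk\log\frac{2\ee k^2}{r}\le\frac{h(r)}2 .
\]
Also $S_1(\rho)>s$, because $S_1$ increases on $(0,1/3)$ and the curve contains a point with $\rho\le r/k^2$. Thus $S=s$ has a solution $a_2<a_1$. Its relative size $w=a_2/(1-\rho)$ satisfies
\[
2\sqrt w\ge h(w)\ge s-S_0(\rho)\ge h(r)/2\ge r/2 .
\]
Therefore $\partial_{a_2}S\le\log(1/w)\le2\log(4/r)$. Integrating out $a_2$, we find that the mass of the whole curve is at least $(r/2k)^k/[2\log(4/r)]$. Dividing Eq.~\eqref{eq:bad} by this quantity proves Eq.~\eqref{eq:E}.

Now suppose that $n\beta>B(1-\alpha)$. At least half of the other $K-2$ components are at most $2(1-\alpha)/(K-2)$. Since $B\ge3k^3$, any $k$ of these sum to at most $\beta/k^2$. A uniformly random permutation of the components thus produces $\mathcal E$ with probability at least $K^{-2}3^{-k}$. As $P_{H_0}$ is invariant under permutations,
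\[
P_{H_0}[n\beta>B(1-\alpha)]\le2K^2k^2(6/k)^k\le K^{-(\log L)/2}.
\]

\section{Properties of the condensed branch}\label{app:branch}

\subsection{The saddle points}

Define $I(d)=\max_{|t|\le T}[td-\Lambda(t)]$. This function is convex and continuously differentiable. Its derivative $\tau(d)$ equals $\mu^{-1}(d)$ between $\mu(-T)$ and $\mu(T)$, and equals $\pm T$ beyond them. Put $F(v)=v+I(d(v))$. By Eq.~\eqref{eq:q}, the integrand of Eq.~\eqref{eq:split} obeys
\begin{equation}\label{eq:integrand}
Kn\,\ee^{-(n-1)v}q_n(d(v))\le CK^{5/2}\,\ee^{v-nF(v)} .
\end{equation}
Let $\bar D=\log n-H_0=D-O(1/K)$ and $M=n\alpha/(1-\alpha)$. Direct calculation gives
\begin{align}
d(v)&=\bar D+v-(\ee^v-1)(H_0+\log\alpha),\label{eq:d}\\
\ell(v)&:=-d'(v)=\ee^v(H_0+\log\alpha)=\log M-d(v),\label{eq:ell}\\
F'&=1-\tau\ell,\qquad F''=\ell^2/V(\tau)-\tau(\ell+1/\alpha),\label{eq:Fder}
\end{align}
where $\tau=\tau(d(v))$, and the last formula requires $|\tau|<T$.

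At a critical point of $F$ with $\ell\ge L/3$, the number $t=\tau=1/\ell$ lies in $(0,3/L]$. Then $d=\mu(t)$, and Eq.~\eqref{eq:ell} says that $\alpha=\hat\alpha(t)$ and $H_0=\hat H(t)$. Conversely, each solution of $\hat H(t)=H_0$ gives a critical point $\hat v=-\log(1-\hat\alpha)$, with $\ell=1/t$.

From Eq.~\eqref{eq:branch}, $\dd\hat v/\dd t=-\hat\alpha(t^{-2}-V)<0$. Thus $\hat\alpha$ and $y$ decrease with $t$. As $t\to0$ we have $y\to\infty$ and $\hat H\to0$, while $\hat\alpha(3/L)\asymp K^{-2/3}$. Furthermore,
\begin{equation}\label{eq:chi}
\hat H'(t)=\frac{\hat\alpha(1-\hat\alpha)}{t^3}\,\chi,\qquad F''(\hat v)=\frac{\chi}{Vt^2},\qquad \chi=1-Vt^2-\frac{Vt^3}{\hat\alpha}.
\end{equation}
Since $V'$ is bounded, $Vt^2$ increases, so $\chi$ decreases strictly. Hence $\{\chi\ge0\}$ is an interval, on which $\hat H$ increases strictly and $y\ge1/2$. For $y\ge1/2$ we have $\chi=1-1/y+O(1/L)$, so this interval contains $\{y\ge3/2\}$.

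If $\hat\alpha\le1/2$, Eq.~\eqref{eq:branch} gives $t\ge1/L$. For all $y\ge1/2$ we therefore have
\begin{equation}\label{eq:sizes}
\hat\alpha\ge cL^{-3},\qquad \frac1t=\log n+\hat v+\log\hat\alpha-\mu(t)=L+\hat v+O(\log L).
\end{equation}
The inequality $H_0\le\log2+(1-\hat\alpha)L$ shows that $\hat\alpha L\le D+\log2$. It also shows that $\hat v\le\log L+O(1)$ when $H_0\ge1$.

\subsection{Comparison with the fluid branch}

Write $\hat F=F(\hat v)$ and $G=I(\bar D)-\hat F$. Equations~\eqref{eq:d} and \eqref{eq:ell} give
\begin{equation}\label{eq:Dbar}
\bar D=\mu(t)+\hat\alpha/t-\hat v .
\end{equation}
For $1/2\le y\le3$ we have $t=L^{-1}+O(L^{-2}\log L)$ and $\bar D-\mu(t)\asymp L^{-2}$. This gives the stated location of $H_\pm$. It also shows that $t_f$ exists and is at most $[1+o(1)]/L$ for all $H_0\ge H_-$. Expanding $I$ to second order around $\mu(t)$, we obtain, for $1/2\le y\le3$,
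\begin{equation}\label{eq:G}
G=\hat\alpha-\hat v-t\hat v+\frac{(\hat\alpha/t-\hat v)^2}{2\sigma^2}\,[1+O(1/L)]=\sigma^2t^4\Big[\frac{y^2}{2}-y+O(1/L)\Big].
\end{equation}

Along the branch $y\ge3/2$, the condition $F'(\hat v)=0$ implies
\begin{equation}\label{eq:slope}
\frac{\dd\hat F}{\dd D}=t\ee^{\hat v}=\frac1{H_0+\log\hat\alpha}\ge\frac1L,\qquad \frac{\dd G}{\dd D}=\tau(\bar D)-t\ee^{\hat v}.
\end{equation}
If in addition $D\le2\log B$, then $\hat\alpha=o(1)$ and $tL\to1$. By Eq.~\eqref{eq:Dbar}, $\tau(\bar D)\ge\min\{T,t+c\hat\alpha L\}>t\ee^{\hat v}$. Thus $G$ increases with $D$ in this range, and Eq.~\eqref{eq:G} at $y=3$ yields
\begin{equation}\label{eq:Gpos}
G\ge cL^{-4}\qquad\text{if } H_0\le H_-\text{ and } D\le2\log B .
\end{equation}

\section{Evaluation of the integral over the condensate}\label{app:integral}

We prove Theorems~\ref{th:volume} and \ref{th:phases} in four steps. We evaluate the integral of Eq.~\eqref{eq:split} near $\hat v$, bound it for $M\le\sqrt K$, bound the rest, and then collect the results.

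\subsection{The neighbourhood of the saddle point}

Let $H_0\le H_+$, and call $|v-\hat v|<tK^{-2/5}$ the \emph{window}. By Eq.~\eqref{eq:sizes}, $\alpha=[1+o(1)]\hat\alpha\ge cL^{-3}$ there. Integrating $(\ee^{-v}\ell)'=\ee^{-v}/\alpha$ gives $t\ell=1+O(LK^{-2/5})$. Hence
\begin{equation}\label{eq:window}
d(v)=\mu(t)-[1+o(1)](v-\hat v)/t,\qquad \tau=t+O(K^{-2/5})\in(-T,T).
\end{equation}
Inserting these estimates in Eq.~\eqref{eq:Fder} shows that $t^2F''(v)=(1-1/y)/\sigma^2+o(1)$ throughout the window. By Lemma~\ref{lem:fluid}(b), the integrand equals
\begin{equation}\label{eq:gauss}
[1+o(1)]\,K^2\ee^{\hat v-n\hat F}\sqrt{\frac{n}{2\pi\sigma^2}}\ \exp\Big\{-[1+o(1)]\frac{n(1-1/y)(v-\hat v)^2}{2\sigma^2t^2}\Big\}.
\end{equation}
The window spans a number of standard deviations of order $K^{1/10}$. Its contribution is therefore $[1+o(1)]p_c$. We also record that $F\ge\hat F+cK^{-4/5}$ at its two edges, and that
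\begin{equation}\label{eq:pcsize}
p_c\asymp K^2\,t\ee^{\hat v}\,\ee^{-n\hat F}\ge\ee^{-n\hat F}.
\end{equation}

\subsection{The fluid term and small condensates}

For $H_0\ge H_-$, Lemma~\ref{lem:fluid}(b) gives $q_K(D)=[1+o(1)]p_f$. Let $J_0$ be the range $K\alpha>B$, $M\le\sqrt K$, on which $B/K\le v\le CK^{-1/2}$. Note that $H_0+\log\alpha=\log(K\alpha)-D$. There are three cases.

\emph{Case 1: $H_0\ge H_-$ and $t_f\le0$.} Here $D<1$ and $p_c=0$. For all $\alpha>B/K$, Eq.~\eqref{eq:d} gives $D-d\ge v(\log B-2)\ge1/n$. Convexity of $\Lambda$ gives $t_fD-\Lambda(t_f)\le t_f[D-\mu(0)]-\Lambda(0)\le1+|t_f|$. Using Eq.~\eqref{eq:q} at $t_f$,
\[
q_n(d)\le Cp_f\exp\big[t_fD-\Lambda(t_f)+nt_f(D-d)\big]\le Cp_f .
\]
The entire second term of Eq.~\eqref{eq:split} is then at most $CK\ee^{-B/2}p_f=o(p_f)$. This case needs no further estimate.

\emph{Case 2: $H_0\ge H_-$ and $t_f>0$.} Now $p_f\ge c\,\ee^{-nI(D)}$. On $J_0$, Eq.~\eqref{eq:d} gives $D-d\le[1/2+o(1)]Lv$. Since $I$ is convex and $t_f\le[1+o(1)]/L$,
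\begin{equation}\label{eq:small2}
F(v)\ge v+I(D)-t_f(D-d)\ge I(D)+B/(3K).
\end{equation}
By Eq.~\eqref{eq:integrand}, $J_0$ contributes $o(p_f)$.

\emph{Case 3: $H_0<H_-$.} On $J_0$ we have $d=\bar D+O(LK^{-1/2})$. If $D>2\log B$, then $d>\log B$, so both $q_K(D)$ and the contribution of $J_0$ vanish. Otherwise, Eq.~\eqref{eq:Gpos} gives
\begin{equation}\label{eq:small3}
I(D)\ge\hat F+cL^{-4},\qquad F(v)\ge\hat F+cL^{-4}\quad\text{on }J_0 .
\end{equation}
Both quantities are then $o(p_c)$, by Eqs.~\eqref{eq:q}, \eqref{eq:integrand} and \eqref{eq:pcsize}.

\subsection{The remaining condensates}

In Cases 2 and 3, it remains to consider $J=\{v:M\ge\sqrt K,\ 0\le d(v)\le\log B\}$. Whenever $M\ge\sqrt K$ and $d\le\log B$, Eq.~\eqref{eq:ell} gives $-d'=\ell\ge L/3$. Thus $J$ is a compact interval of length less than one, and we may assume that its length is positive. At its right end, $d=0$, $\tau=-T$ and $F'>0$. At its left end, either $M=\sqrt K$, or else $d=\log B$, $\tau=T$ and $F'<0$.

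Remove the window from $J$ if $H_0\le H_+$, and let $v_1$ minimise $F$ on what is left. That set contributes at most $CK^{5/2}\ee^{-nF(v_1)}\int_J\ee^v\dd v$. The signs of $F'$ at the ends leave three possibilities.

(i) The point $v_1$ is an edge of the window. Since $\log M=\log n+v+\log\alpha$, we have $|\ell-1/t|\le L$ on $J$, and hence $1/\ell\le4t$. Changing variables from $v$ to $d$ gives $\int_J\ee^v\dd v\le Ct\ee^{\hat v}\log B$. The contribution is at most $CK\ee^{-cK^{1/5}}p_c$.

(ii) The point $v_1$ has $M=\sqrt K$. Then $\int_J\ee^v\dd v\le C$, and Eq.~\eqref{eq:small2} or \eqref{eq:small3} applies at $v_1$. The contribution is $o(p_f+p_c)$.

(iii) The point $v_1$ is an interior local minimum. It then corresponds to a solution of $\hat H=H_0$ with $\chi\ge0$. Such a solution is unique, and $v_1$ is not the centre of a window. Hence $H_0>H_+$, and the solution has $1/2\le y<3/2$. Again $\int_J\ee^v\dd v\le C$, and Eq.~\eqref{eq:G} gives $F(v_1)\ge I(D)+cL^{-4}$. The contribution is $o(p_f)$.

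\subsection{Collecting the contributions}

Up to errors $o(p_f+p_c)$, the fluid vectors have weight $p_f$, the window has weight $p_c$, and everything else has weight zero. This proves Theorem~\ref{th:volume}.

Theorem~\ref{th:phases}(a) is Lemma~\ref{lem:fluid}(c) with $m=K$. If the condensed phase has probability bounded away from zero, the window carries a fraction $1-o(1)$ of its weight. By Eq.~\eqref{eq:gauss}, $\sqrt{K(1-1/y)}\,(v-\hat v)/(\sigma t)$ is then asymptotically standard Gaussian. Together with Eq.~\eqref{eq:window} and $1-\alpha=(1-\hat\alpha)\ee^{\hat v-v}$, this gives the limit of Eq.~\eqref{eq:clt}.

Given $v$ and the cutoff, $\tilde{\bm\pi}$ has the law of Lemma~\ref{lem:fluid}(c), with a parameter that differs from $t$ by $O(K^{-1/2})$ in probability. This difference changes the distribution function by $O(K^{-1/2})$, since $\int|\partial_tf_t|$ is bounded. It changes the centring in Eq.~\eqref{eq:gumbel} by $o(1)$. This proves Theorem~\ref{th:phases}(b).

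\section{The coexistence window}\label{app:threshold}

Here we prove Theorem~\ref{th:threshold}. For $H_-\le H_0\le H_+$, write $\log(p_c/p_f)=nG+R$, where
\[
R=\log\Bigg[K^2t\ee^{\hat v}\sqrt{\frac{2\pi U(t_f)V(t_f)}{K(1-1/y)}}\Bigg]+KI(D)-nI(\bar D).
\]
Equation~\eqref{eq:chi} gives $\hat H'\asymp1$ in this range, and $\dd y/\dd t=O(L^2)$. Since $\tau$ is Lipschitz, it follows that $R=O(L)$ and $\dd R/\dd D=O(L^2)$. Equations~\eqref{eq:Dbar} and \eqref{eq:slope} then yield
\begin{equation}\label{eq:odds}
\frac{\dd}{\dd D}\log\frac{p_c}{p_f}=Kyt^2\,[1+O(1/L)]>0 .
\end{equation}
By Eq.~\eqref{eq:G}, $\log(p_c/p_f)$ is negative at $y=3/2$ and positive at $y=3$. It therefore has a unique zero. At that zero $G=O(L/K)$, so $y=2+O(1/L)$.

Substituting $\hat\alpha=2\sigma^2t^3[1+O(1/L)]$ in Eq.~\eqref{eq:sizes} gives
\[
\frac1t=L-3\log L+\log(2\sigma^2)-1+\gamma+O\Big(\frac{\log L}{L}\Big).
\]
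By Eq.~\eqref{eq:Dbar}, $L-H_*=\mu(t)+2\sigma^2t^2+O(L^{-3})$. Inserting Eq.~\eqref{eq:mu} proves Eq.~\eqref{eq:Hstar}.

For bounded $x$, the right side of Eq.~\eqref{eq:odds} is $[2+o(1)]K/L^2$. Thus $\log(p_c/p_f)=-2x+o(1)$, and Theorem~\ref{th:volume} gives Eq.~\eqref{eq:logistic}. The convergence is uniform in $x$ because $p_c/(p_f+p_c)$ is monotone in $H_0$. Finally, both $t$ and $t_f$ equal $L^{-1}+O(L^{-2}\log L)$ for bounded $x$. The two statements about $\alpha$ now follow from Theorem~\ref{th:phases}.

\section{The entropic prior}\label{app:prior}

To prove Theorem~\ref{th:prior}, parametrise
\[
1/\lambda=L-\log L+\gamma-1-u,\qquad 0\le u\le2 .
\]
Under $Q_\lambda$, the variable $z=D-1+\gamma$ has density proportional to $p\,\ee^{K[\lambda D-\Lambda(\lambda)]}$. We refer to integrals of this function as masses. By Theorem~\ref{th:volume}, we may replace $p$ by $p_f+p_c$.

\subsection{The fluid term}

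In the variable $s=t_f$, the mass of the fluid term is
\[
\int_{-\infty}^{t_f(H_-)}\dd s\ \sqrt{\frac{KV(s)}{2\pi U(s)}}\ \exp\Big[-K\int_\lambda^s(r-\lambda)V(r)\,\dd r\Big].
\]
By Eqs.~\eqref{eq:sizes} and \eqref{eq:Dbar}, the upper limit is at least $1/[L-3\log L+O(1)]$, which exceeds $\lambda+L^{-2}$. The range $s\ge-T$ therefore gives a Gaussian integral equal to $1+o(1)$, and it corresponds to $z=O(1/L)$. For $s<-T$, the prefactor is $O(\sqrt K)$ and the inner integral is at least $c\int_0^{|s|}r(1+r)^{-2}\dd r$. That range has mass $o(1)$ and corresponds to $z<0$.

\subsection{The condensed term}

Suppose first that $z\le10$, and put $a=L\hat\alpha$. Appendix~\ref{app:branch} gives $cL^{-2}\le a\le C$. By Eqs.~\eqref{eq:sizes} and \eqref{eq:Dbar},
\[
1/t=1/\lambda+u+\log a+O(1/L),\qquad z=a+o(1).
\]
In particular, $t-\lambda=O(L^{-2}\log L)$. Using Eq.~\eqref{eq:Dbar} once more,
\[
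\hat F-\lambda\bar D+\Lambda(\lambda)=\hat v-\lambda(\hat\alpha/t-\hat v)+O\big((t-\lambda)^2\big)=\frac{a^2/2-a(u+\log a)+a+o(1)}{L^2}.
\]
Therefore, for $H_0\le H_+$ and $z\le10$,
\begin{equation}\label{eq:W}
p_c\,\ee^{K[\lambda D-\Lambda(\lambda)]}=\exp\Big\{-\frac K{L^2}\big[W_u(z)+o(1)\big]\Big\},\qquad W_u(z)=z\Big(\frac z2-\log z+1-u\Big).
\end{equation}

Now let $z\ge10$, and write $\nu=\dd\hat F/\dd z=t\ee^{\hat v}$. At $z=10$ we have $1/\nu=1/\lambda+u+\log a-a+o(1)\le1/\lambda-1$. As $z$ grows, $t$ decreases and $\hat\alpha/t$ remains above $9$. Hence $\dd\log\nu/\dd t=1/t-\hat\alpha(t^{-2}-V)<0$, so $\nu$ increases with $z$. It follows that $\lambda\le(1-\lambda)\nu$ for all $z\ge10$, and
\[
\frac{\dd}{\dd z}\big(n\hat F-K\lambda D\big)\ge(K\lambda-1)\nu\ge\nu .
\]
By Eq.~\eqref{eq:pcsize}, $p_c\le CK^2\nu\,\ee^{-n\hat F}$. The mass of $z\ge10$ is thus at most $CK^2$ times the value of $\ee^{-n\hat F+K[\lambda D-\Lambda(\lambda)]}$ at $z=10$. Since $W_u(10)>6$, it is at most $\ee^{-K/L^2}$.

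\subsection{Competition between the two terms}

The function $W_u(z)/z$ has its unique minimum at $z=2$, where it equals $u_*-u$, with $u_*=2-\log2$. For fixed $u<u_*$, the estimates above give $Q_\lambda[z\ge1]\to0$. For fixed $u\in(u_*,3/2)$, we have $W_u(2)<0$ and $W_u\ge0$ on $(0,1]$, so $Q_\lambda[z\ge1]\to1$. By monotonicity in $\lambda$, the value of $u$ at $\lambda_*$ tends to $u_*$. This is part (a).

Whenever $u\to u_*$, Eq.~\eqref{eq:W} shows that $z$ concentrates on arbitrarily small neighbourhoods of $0$ and $2$. This applies to both $\lambda_*$ and $\lambda_*+x/K$. At $\lambda_*$, each neighbourhood has probability $1/2+o(1)$. Passing to $\lambda_*+x/K$ multiplies the density by a constant times $\ee^{xz}$, so the limiting odds are $\ee^{2x}$. Given $z$, the vector has the microcanonical law. By Appendix~\ref{app:integral}, with probability $1-o(1)$ it is either fluid, which requires $z\le O(1/L)$, or it satisfies $L\alpha=a+o(1)=z+o(1)$. This proves part (b).

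Finally, let $\lambda_0$ correspond to $u=u_*$. At $\lambda_0$, the interval $[\epsilon,2-\epsilon]$ has mass at most $\ee^{-2c_\epsilon K/L^2}$ for some $c_\epsilon>0$. Each of the sets $z<\epsilon$ and $z>2-\epsilon$ has mass at least $\ee^{-o(K/L^2)}$. Lowering $\lambda$ can only decrease the ratio of the probability of the interval to that of $z<\epsilon$. Raising $\lambda$ can only decrease its ratio to that of $z>2-\epsilon$. For every real $\lambda$, one of these ratios is therefore at most $\ee^{-c_\epsilon K/L^2}$, which proves part (c).

\end{document}
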